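# Joint estimation of homology, phylogeny and mutation rates from one sequence per species and an arbitrary ancestor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Legried and Fan showed that, under the TKF91 model, the distribution of the leaf sequences determines the phylogeny and the mutation rates for every ancestral sequence. Their estimators require many independent repetitions of evolution from the same ancestor. We prove that one realization is enough. Suppose that one unaligned sequence is observed at each of five or more leaves, and that the root carries an arbitrary unknown sequence of length $M$. A polynomial-time procedure then recovers the rooted topology with high probability. It also estimates the scaled mutation rates, the equilibrium frequencies and the scaled lengths of all edges not incident to the root, with error polynomially small in $M$.

The main tool is an alignment theorem for the general Markov model with long indels and unknown, edge-dependent parameters. For every root sequence, two leaves whose last common ancestor lies below the root can be aligned to within polylogarithmically many sites, at any fixed evolutionary distance. In this general model we also recover planted trees of logarithmic height from sequences of polynomial length.

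## 1 Introduction

Phylogenetic data consist of one sequence per species. Insertions and deletions (indels) hide which sites correspond to which, and the tree, the mutation rates and the ancestral sequence are all unknown. Existing guarantees for a fixed set of species simplify this problem in one of two ways.

The first is to draw the letters of the root independently. Under this assumption Daskalakis and Roch [3] reconstruct the tree from one sequence per leaf. Real sequences, however, contain repeats and long-range correlations [16].

The second is to allow any root but to assume access to the law of the leaves. Xue, Legried and Fan [22] take this route under the TKF91 model [20]. Their estimators average over independent replicates that all start from the same ancestor, and evolution does not supply such replicates. They also treat the equilibrium frequencies as known, and leave long indels [15] for future work.

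This paper removes both simplifications. The obstacle is that two descendants of a sequence of length $M$ drift out of register by about $\sqrt M$ sites. For a random root, such a shift changes the centered letter count of a block by about $M^{1/4}$, so long blocks can be compared without aligning them. For a root with long runs the change can be of order $\sqrt M$, which exceeds the mutational fluctuations of every block of length $o(M)$.

We overcome this by aligning the sequences first. A shift multiplies a local Fourier coefficient by a phase. We show that this phase can be read from the determinant of a cross-spectral matrix, where the unknown substitution matrices contribute only positive factors. Any structure in the ancestor adds to the signal, and mutations above the common ancestor guarantee a minimum amount of signal. Doubling the frequency repeatedly reduces the alignment error to a power of $\log M$.

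The aligned windows then take the place of replicates. Second moments of their lengths give a tree metric. Third moments give the lengths of ancestral sequences, which separates insertions from deletions. Letter counts give the remaining parameters.

**Organization.** Section 2 defines the models. Section 3 states the main theorem and four constructive results, which are proved in Section 4. Section 5 assembles the estimator. The Appendix contains three routine estimates.

## 2 Basic definitions

Let $T$ be a rooted tree with root $o$, with $n$ leaves, and with positive edge lengths $t_e$. The root has one or two children, and every other internal vertex has two. We call $T$ *planted* if the root has one child. For a point $s$ of $T$, let $t_s$ be its depth, and put $H=\max_s t_s$. We write $t_{ws}$ for the distance between $w$ and $s$, and $u\wedge v$ for the last common ancestor of $u$ and $v$.

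The sequence at $s$ is $\mathcal I_s$ and its length is $L_s$. The root sequence $\mathcal I_o=\vec x$ is deterministic and has length $M$. Different branches evolve independently given the sequence at their branch point.

**Definition 1 (Binary TKF91 process).** The parameters are $\lambda,\mu,\nu>0$ with $\lambda\ne\mu$, and a probability vector $\pi=(\pi_0,\pi_1)$ with positive entries. Independently, each letter is deleted at rate $\mu$, is resampled from $\pi$ at rate $\nu$, and at rate $\lambda$ inserts a $\pi$-distributed letter to its right.

This is the model of [22]. Two of our results hold for a much larger class. A sequence of length $L$ has *gaps* $0,\dots,L$, where gap $g$ follows letter $g$.

**Definition 2 (General indel process).** Fix $K\ge1$ and an alphabet $\{0,\dots,q-1\}$. On an edge $e$:

- each letter changes according to a rate matrix $Q_e$ with entries bounded by $K$ in absolute value;
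- each gap receives a word of $k$ independent $\pi_e$-distributed letters at rate $\lambda_{e,k}\le Ke^{-k/K}$;
- each interval of $k$ letters is deleted at rate $\mu_{e,k}\le Ke^{-k/K}$.

Insertions in the two end gaps, and deletions containing an end letter, may instead have any rates that depend on $(e,k,L)$ and obey the same bound.

No reversibility or stationarity is assumed. The class contains TKF91, with or without an immortal link, and the long indel model of [15] with exponential tails. For $\varepsilon\in(0,1)$ we use two conditions.

- **(N1)** All entries of all $\pi_e$ are at least $\varepsilon$. On each edge leaving the root, $t_eQ_e(a,a')\ge\varepsilon$ for all $a\ne a'$.
- **(N2)** On every edge, $t_e\sum_k(\lambda_{e,k}+\mu_{e,k})\ge\varepsilon$.

**Definition 3 (Homology).** An insertion of $k$ letters in gap $g$ moves each gap $i\ge g$ to $i+k$. A deletion lowers the index of each gap by the number of deleted letters to its left. For $s$ below $w$, composing these maps gives a nondecreasing map $\phi_{ws}$ from the gaps of $\mathcal I_w$ to those of $\mathcal I_s$. The true alignment of leaves $u,v$ is the set of pairs $(\phi_{wu}(i),\phi_{wv}(i))$, where $w=u\wedge v$.

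**Notation.** On an edge $e$ put $\bar\lambda=\sum_k k\lambda_{e,k}$, $\bar\mu=\sum_k k\mu_{e,k}$ and $\sigma^2=\sum_k k^2(\lambda_{e,k}+\mu_{e,k})$. Let

$$\beta_{ws}=\exp\int_w^s(\bar\lambda-\bar\mu),\qquad \beta_s=\beta_{os},\qquad \bar L_s=M\beta_s,\qquad d(u,v)=\int_{[u,v]}\frac{\sigma^2}{\bar L_s}\,ds .$$

The last integral is over the path from $u$ to $v$, so $d$ is additive on $T$. Set

$$\Lambda=C_0e^{C_0H}\varepsilon^{-1}\log^2(nM),$$

where $C_0=C_0(q,K)$ is large. We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le\Lambda^CY$ for an absolute constant $C$. The letter $A$ denotes an absolute constant much larger than all these exponents.

A quantity is *negligible* if it is at most $(nM)^{C(q)}e^{-\Lambda}$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. This notion permits polynomial union bounds, and all our bounds are uniform in $\vec x$.

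In Theorems 4 and 5 and their proofs, the tree and the parameters are fixed and $O^*$ may hide any fixed power of $\log M$.

## 3 Main result

**Theorem 1.** *There are an absolute constant $c_0>0$ and a polynomial-time procedure, whose only input is one unaligned sequence per leaf, with the following property. Fix the parameters of Definition 1. Fix a tree in which some vertex other than the root has at least three leaves below it, which is automatic for $n\ge5$. Then for all large $M$ and every $\vec x\in\{0,1\}^M$, with probability at least $1-e^{-\log^2M}$, the procedure returns:*

1. *the rooted topology of $T$, that is, its set of clades;*
2. *$\lambda/\mu$, the scaled length $\mu t_e$ of every edge not incident to the root, and $\log L_w$ for every vertex $w\neq o$, each within $M^{-1/7}$;*
3. *$\nu/\mu$, $\pi_1$, and the proportion of 1's in $\mathcal I_w$ for every vertex $w\ne o$, each within $M^{-c_0}$.*

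*Proof.* Theorem 2 aligns the leaves. Theorem 4 then gives parts 1 and 2, and Theorem 5 gives part 3. The steps are combined in Section 5. ∎

Running times count arithmetic operations and evaluations of elementary functions. The theorem extends to four letters resampled from $\pi$, because recording whether each letter equals a given one produces the binary process.

**Remark 1.** The word $\vec x$ itself cannot be estimated consistently. Two roots that differ in one letter can be coupled to give identical leaves with probability bounded below, by resampling that letter on each root edge.

The root edge of a planted tree cannot be estimated either. By the Markov property at its midpoint, an estimator that is consistent uniformly in $\vec x$ would converge both to its scaled length and to half of it. When the root has two children, we make no claim about its two edges.

**Relation to existing results.** We know of no earlier consistency theorem for a fixed tree with indels that allows both a single realization and an arbitrary root.

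Daskalakis and Roch [3] recover the topology from polynomial-length sequences, assuming an i.i.d. root, single-letter indels and a common reversible rate matrix. Theorem 3 removes these three assumptions for planted trees. Ganesh and Zhang [8] need only polylogarithmic length, which is much less than we do, but they assume a uniform root and edges below the Kesten–Stigum threshold. Likelihood estimation of rates is studied in [1] for pair hidden Markov models with randomly emitted letters. Fan and Roch [5] recover the root as the number of leaves grows.

Alignment guarantees are known for random strings [7, 9, 10]. Exact alignment is possible on a known and sufficiently dense phylogeny [13]. Theorem 2 gives an approximate alignment using only the two sequences, with no knowledge of the parameters.

Several ingredients are borrowed. Estimating a shift from a phase, and refining it from coarse to fine scales, are classical in signal processing [6, 12]. Fourier correlation is used as an alignment heuristic in [11]. The determinant follows Steel's LogDet method [17]. Length covariances come from [19, 22], and our last quadratic equation is modeled on one in [22]. A single observation of the total lengths does not suffice to estimate distances [4].

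### 3.1 Constructive proof for homology

Call integers $B,\delta$ *admissible* if $\Lambda^A\le B\le M^{1/100}$ and $B^{21}\le\delta\le M^{3/4}$. Put

$$\psi(\tau)=e^{\mathrm i\tau-\tau^2/B^2},\qquad \chi(\tau)=e^{-(\tau-B^8)^2/B^{14}},\qquad E_0=\delta B^8 .$$

Let $\mathcal H=L^2(\chi^2d\tau)$, with inner product linear in the first argument. For a word $y$, an origin $p\in\mathbb R$, a mesh $\gamma>0$ and a complex function $f$ of a letter, define

$$G[y,p,\gamma,f](\tau)=\sum_j f(y_j)\,\psi\big(\tau-\gamma(j-p)\big).$$

We call $\gamma(j-p)$ the *coordinate* of letter $j$.

For leaves $u,v$, put $\gamma_u=1/\delta$ and $\gamma_v=L_u/(L_v\delta)$. Let $\mathcal F=\{f:f(0)=0\}$, with Euclidean norm $|f|$. The *cross-spectrum* $\mathcal C_{uv}(p,p')$ is the sesquilinear form

$$(f,g)\longmapsto\big\langle G[\mathcal I_u,p,\gamma_u,f],\;G[\mathcal I_v,p',\gamma_v,g]\big\rangle$$

on $\mathcal F$, computed from the letters with coordinates in $[0,2B^8]$ only. We identify it with its matrix on the indicators of the letters $1,\dots,q-1$. Its entries are finite sums of explicit Gaussian integrals.

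**Procedure Align$(u,v,B)$.** For each gap $p\le2L_u/3$ of $\mathcal I_u$:

1. Set $p'=\lfloor pL_v/L_u\rfloor$, and let $\delta$ be the largest power of two not exceeding $L_u^{2/3}$.
2. Among the integers $p''$ with $\gamma_v|p''-p'|\le1/q$, find the least one with $\operatorname{Im}\det\mathcal C_{uv}(p,p'')\le0$. Replace $p'$ by it.
3. Halve $\delta$. If $\delta\ge B^{21}$, return to step 2. Otherwise output $\hat\phi_{uv}(p)=p'$.

Treat the remaining gaps by reversing both sequences. Abort if step 2 finds nothing. When $q=2$, also abort if any computed cross-spectrum has modulus below $B^{-1/4}E_0$.

**Theorem 2 (Homology).** *Consider a general indel process satisfying (N1), with any root sequence. The following holds w.h.p. for all integers $B\in[\Lambda^A,M^{1/100}]$ and all distinct leaves $u,v$ with $w=u\wedge v\ne o$. Align does not abort. For every gap $p$ of $\mathcal I_u$ there is a gap $i$ with $|\phi_{wu}(i)-p|\le B$, and every such $i$ satisfies*

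$$|\hat\phi_{uv}(p)-\phi_{wv}(i)|\le B^{22}.$$

*If $q=2$ and $w=o$, then w.h.p. Align either aborts or has the same accuracy.*

For a fixed tree and fixed parameters, the choice $B=\lfloor(\log L_u)^{3A}\rfloor$ gives a polylogarithmic error at every position.

### 3.2 Constructive proof for phylogeny

Run Align with $B=\lfloor L_u^{1/101}\rfloor$. Let $N=\lceil L_u^{1/4}\rceil$ and $p_k=\lfloor kL_u/N\rfloor$, and define

$$\hat d(u,v)=\sum_{k=1}^N\left(\frac{p_k-p_{k-1}}{L_u}-\frac{\hat\phi_{uv}(p_k)-\hat\phi_{uv}(p_{k-1})}{L_v}\right)^2 .$$

**Theorem 3 (Phylogeny).** *Consider a general indel process satisfying (N1) and (N2) on a planted tree, with any root sequence of length $M\ge\Lambda^{102A}$. Then w.h.p. $\hat d=d+O^*(M^{-9/8})$ on all pairs of leaves, and neighbor joining applied to $\hat d$ returns the unrooted topology.*

If $H=O(\log n)$ and $1/\varepsilon$ is polynomial in $n$, the required length is polynomial in $n$.

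### 3.3 Constructive proof for indel rates and ancestral lengths

We return to Definition 1, and run Align with $B=\lfloor(\log L_u)^{3A}\rfloor$. Call a pair of leaves *aligned* if Align aborts in neither order.

Given a reference leaf $u$ and a window length $\ell$, put

$$\ell_v(p)=\hat\phi_{uv}(p+\ell)-\hat\phi_{uv}(p),$$

where $\hat\phi_{uu}$ is the identity. Let $n_v(p)$ be the number of 1's of $\mathcal I_v$ between these two gaps. With reference leaf $u=u_1$ and $\ell=\lfloor L_u^{1/3}\rfloor$, define

$$\tilde d(u,v)=\frac1\ell\sum_{p=1}^{L_u-\ell}\Big(\frac{\ell}{L_u}-\frac{\ell_v(p)}{L_v}\Big)^2,\qquad 
\hat\Psi=\frac2\ell\sum_{1\le p\le L_{u_1}/2}\Big(\frac{\ell_{u_2}(p)}{L_{u_2}}+\frac{\ell_{u_3}(p)}{L_{u_3}}-\frac{2\ell}{L_{u_1}}\Big)^3 .$$

Write $\alpha_s=1/\bar L_s$ and $\theta=(\lambda+\mu)/(\lambda-\mu)$.

**Theorem 4 (Indel rates).** *W.h.p. $\tilde d=d+O^*(M^{-7/6})$ on all aligned pairs. Moreover, for every pairwise aligned triple $u_1,u_2,u_3$, whose three connecting paths meet at $w$,*

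$$3\alpha_w^2=4\alpha_{u_1}^2-\tfrac12\alpha_{u_2}^2-\tfrac12\alpha_{u_3}^2+\tfrac32(2d_1+d_2)^2+\tfrac32(2d_1+d_3)^2-\hat\Psi+O^*(M^{-13/6}),\tag{1}$$

*where $d_j=d(u_j,w)$. The following identities are exact:*

$$\frac1\theta=\operatorname*{median}_{j=1,2,3}\frac{\alpha_w-\alpha_{u_j}}{d_j},\qquad 
\alpha_{u\wedge v}=\frac{\alpha_u+\alpha_v+d(u,v)/\theta}{2},\qquad 
\mu t_s=\frac{1-\theta}{2}\log(M\alpha_s).\tag{2}$$

### 3.4 Constructive proof for substitution rate and equilibrium frequencies

Let $u,v,z$ be leaves such that $w=u\wedge v$ lies strictly below $u\wedge z$, and $u\wedge z\ne o$. Put $\ell=\lfloor L_z^{1/101}\rfloor$ and

$$\hat r=\big|\mathcal C_{zu}(0,0)/\mathcal C_{zv}(0,0)\big| ,$$

where these two cross-spectra use $B=\ell$ and $\delta=\lfloor L_z^{1/2}\rfloor$. Let $\bar y_s$ be the proportion of 1's in $\mathcal I_s$. Using the alignment of Section 3.3 with reference leaf $u$, set

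$$W(p)=\ell-\frac{L_u}{L_v}\ell_v(p),\qquad Z(p)=n_u(p)-\bar y_u\ell-\hat r\big(n_v(p)-\bar y_v\ell_v(p)\big).$$

Write $[W,Z]=\ell^{-1}\sum_{p=1}^{L_u-\ell}W(p)Z(p)$, and similarly for other pairs. Finally, let $\Sigma_s=\sum_j(\mathcal I_s(j)-\pi_1)^2$.

**Theorem 5 (Substitution parameters).** *Let $\hat b=-(1+\mu/\lambda)[W,Z]/[W,W]$. Then w.h.p.*

$$\pi_1=\bar y_u-\hat b+O^*(\ell^{-1/2}),\tag{3}$$

*and $\varrho=e^{-(\mu+\nu)t_{wu}}$ satisfies*

$$\pi_0\pi_1\bar L_w\varrho^2+(\pi_0-\pi_1)\hat bL_u\varrho=\tfrac12\Big(\Sigma_u+\hat r^2\Sigma_v-[Z+\hat bW,Z+\hat bW]\Big)+O^*(M\ell^{-1/2}).\tag{4}$$

*Both sides of (4) are at least a positive constant times $M$.*

## 4 Proofs

### 4.1 Transporting a Fourier coefficient along a branch

Since $\mathbb EL_s\le\Lambda M$, w.h.p. no indel is longer than $\Lambda^2$. In Sections 4.1–4.3 we set the rates of longer indels to zero. This changes $\bar\lambda$, $\bar\mu$ and $\sigma^2$ negligibly.

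The next three facts are proved in the Appendix. First, let $\mathcal M$ be a compensated jump martingale in a Hilbert space with $\mathcal M_0=0$. If its jumps have norm at most $J$ and its predictable quadratic variation is at most $V$, then w.h.p.

$$\sup_s\|\mathcal M_s\|\lesssim\sqrt V+J.\tag{5}$$

**Lemma 1.** *Given a sequence at a vertex $w$ with $L_w\le\Lambda M$, w.h.p. all points $s$ below $w$ and all gaps $i\le i'$ satisfy*

$$\phi_{ws}(i')-\phi_{ws}(i)=\beta_{ws}(i'-i)+O^*(1+\sqrt{i'-i}),\qquad \phi_{ws}(0)+L_s-\phi_{ws}(L_w)\lesssim1 .$$

*In particular, w.h.p. $L_s=\bar L_s+O^*(\sqrt M)$ throughout $T$.*

**Lemma 2.** *Let $G=G[y,p,\gamma,f]$, where $y$ has length at most $M^2$ and $|f|\le M$. For $|h|\le1$,*

$$\|G(\cdot+h)-e^{\mathrm ih}G\|\lesssim|h|\,\big(B^{-1}\|G\|+1\big).$$

*Hence $\|G(\cdot+h)-G\|\lesssim|h|(\|G\|+1)$ and $\|G'\|\lesssim\|G\|+1$.*

We repeatedly use the Gaussian tails of $\chi$ and $\psi$. Values of $\tau$ outside $[B^8/2,3B^8/2]$ contribute negligibly to norms in $\mathcal H$. Letters with coordinate farther than $\Lambda B$ from $\tau$ contribute negligibly to $G(\tau)$. In particular, the truncation in the definition of $\mathcal C_{uv}$ has negligible effect.

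The filter also nearly annihilates constants. Since $\int\psi=\sqrt\pi Be^{-B^2/4}$, for $\gamma\ge1/M$ we have

$$\Big|\sum_{m\in\mathbb Z}\psi(\tau-\gamma m)\Big|\le\gamma^{-1}\Big|\int\psi\Big|+\int|\psi'|=O(B).\tag{6}$$

Let $P_{su}$ be the substitution transition matrix from $s$ to $u$, acting on functions. Put $R_{su}=\exp(-\int_s^u\bar\mu)P_{su}$. The next lemma shows that the noise added along a branch, although it can be large in norm, is small in any fixed direction.

**Lemma 3.** *Fix admissible $B,\delta$, a vertex $w$, and a leaf $u$ below $w$. Fix a sequence $\mathcal I_w$ with $M/\Lambda\le L_w\le\Lambda M$, and a gap $i\le3L_w/4$. Let $\gamma_w,\gamma_u$ be deterministic, with*

$$1\lesssim\delta\gamma_w\lesssim1,\qquad |\log(\gamma_u\beta_{wu}/\gamma_w)|\lesssim M^{-1/2}.$$

*Fix $|f|\lesssim1$, $|h|\le1$ and $Y\in\mathcal H$. Put*

$$G_w=G[\mathcal I_w,i,\gamma_w,R_{wu}f](\cdot+h),\qquad G_u=G[\mathcal I_u,\phi_{wu}(i),\gamma_u,f](\cdot+h),$$

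*and $\Theta=\|G_w\|+\sqrt{E_0}$. Then w.h.p.*

$$\|G_u-G_w\|\lesssim B\,\Theta,\qquad |\langle G_u-G_w,Y\rangle|\lesssim B^{-2}\Theta\|Y\| .$$

*Proof.* For $s$ on the path from $w$ to $u$, let $f_s=R_{su}f$ and $\gamma_s=\gamma_we^{\kappa t_{ws}}/\beta_{ws}$. Here $\kappa$ is chosen to give the prescribed $\gamma_u$, so $|\kappa|t_{wu}\lesssim M^{-1/2}$. Define

$$G_s=G[\mathcal I_s,\phi_{ws}(i),\gamma_s,f_s](\cdot+h).$$

Stop when $\|G_s\|>B^2\Theta$ or when the conclusion of Lemma 1 fails on the path. Until then the sequence extends well beyond coordinate $2B^8$. By Dynkin's formula, $G_s-G_w$ is an integrated drift plus a martingale.

*The drift.* Fix $\tau\in[B^8/2,3B^8/2]$. Write $m=j-\phi_{ws}(i)$ for the position of letter $y_j$ relative to the origin, and put $F(m)=\psi(\tau+h-\gamma_sm)$. Only $O^*(B\delta)$ letters matter. They are far from the origin and from both ends, and they satisfy $m\lesssim B^8\delta$. Also $|F'|\lesssim\delta^{-1}$ and $|F''|\lesssim\delta^{-2}$.

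Such a letter is deleted at rate $\bar\mu$ and substituted according to $Q_e$. This contributes $((Q_e-\bar\mu)f_s)(y_j)F(m)$, which cancels the term coming from $\partial_sf_s=(\bar\mu-Q_e)f_s$.

Indels that spare the letter move $m$. The mean displacement rate is $(\bar\lambda-\bar\mu)m+O(1)$, and the mean squared displacement rate is $O(m)$. By Taylor's formula these events contribute

$$f_s(y_j)(\bar\lambda-\bar\mu)mF'(m)+O^*(B^8/\delta).$$

The change of mesh contributes $f_s(y_j)(\kappa-\bar\lambda+\bar\mu)mF'(m)$. Newly inserted letters contribute $\bar\lambda\,\pi_e(f_s)\sum_mF(m)$ in total, which is $O^*(B)$ by (6).

Adding these terms, the drift at $\tau$ is

$$\kappa\sum_jf_s(y_j)\,mF'(m)+O^*(B^9)=\kappa\big(-\tau G_s'(\tau)+O^*(B^2\delta)\big)+O^*(B^9).$$

In the last step we wrote $\gamma_sm=\tau+O^*(B)$. Now use $\int\chi^2=O(B^7)$, Lemma 2 and admissibility. The integrated drift has norm

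$$\lesssim M^{-1/2}\big(B^{10}\Theta+B^{11/2}\delta\big)+B^{25/2}\lesssim B^{-2}\Theta .$$

*The jumps.* Consider an event at coordinate $\tau_*$. Its effect is negligible unless $-1\le\tau_*\le2B^8$, because events to the left of the origin preserve all coordinates to the right of the origin. Otherwise the letters to the right of the event move by a common amount. Up to a negligible term, the jump is $\Delta_1+\Delta_2$, where

$$\Delta_1(\tau)=\big(G_s(\tau+h_*)-G_s(\tau)\big)\mathbf 1\{\tau>\tau_*+\Lambda B\},\qquad |h_*|\lesssim1/\delta,$$

$$|\Delta_2(\tau)|\lesssim B\,\mathbf 1\{|\tau-\tau_*|\le\Lambda B\}.$$

The last bound holds because $O^*(1)$ letters are created, removed or changed, while $O^*(B\delta)$ other terms change by $O^*(1/\delta)$ each.

Lemma 2 gives $\|\Delta_1\|\lesssim B^2\Theta/\delta$, and clearly $\|\Delta_2\|\lesssim B^{3/2}$. So every jump has norm $O^*(B^{-2}\Theta)$. Events occur at rate $O^*(\delta)$ per unit of coordinate. Writing $\sum_*$ for a sum over events weighted by their rates,

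$$\sum\nolimits_*\|\Delta_1\|^2\lesssim B^{12}\Theta^2/\delta\le B^{-4}\Theta^2,\qquad \sum\nolimits_*\|\Delta_2\|^2\lesssim B^2\cdot B\delta\cdot B^7=B^2E_0 .$$

By Cauchy–Schwarz on the support of $\Delta_2$,

$$\sum\nolimits_*|\langle\Delta_2,Y\rangle|^2\lesssim B^3\sum\nolimits_*\int_{|\tau-\tau_*|\le\Lambda B}|Y|^2\chi^2\lesssim B^4\delta\|Y\|^2=B^{-4}E_0\|Y\|^2 .$$

Apply (5) to the martingale and to its inner product with $Y$. This proves both bounds for the stopped process, uniformly in $s$. The first gives $\|G_s\|\le\Lambda^CB\Theta<B^2\Theta$, so w.h.p. the process is never stopped. ∎

### 4.2 Recovering homology

Fix leaves $u,v$, let $w=u\wedge v$, and fix a gap $i\le3L_w/4$. Put

$$X_f=G[\mathcal I_w,i,\beta_{wu}/\delta,f],\qquad \mathcal E(f,g)=\langle X_f,X_g\rangle,\qquad \Theta_f^2=\mathcal E(f,f)+E_0|f|^2 .$$

The matrix $R_{wu}$ maps constants to constants. It therefore induces a map $\bar R_u$ on functions modulo constants, a space we identify with $\mathcal F$. Since $R_{wu}$ is a product of exponentials of real matrices that preserve the constants, $\det\bar R_u>0$. Also $\|\bar R_u^{\pm1}\|\lesssim1$. Define $\bar R_v$ in the same way.

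**Proposition 1.** *W.h.p. the following holds for all $u,v,i$ as above and all admissible $B,\delta$. Let $p,p'$ be integers such that $h=\gamma_u(p-\phi_{wu}(i))$ and $h'=\gamma_v(p'-\phi_{wv}(i))$ lie in $[-1,1]$. Then for all $f,g\in\mathcal F$,*

$$\mathcal C_{uv}(p,p')\big(\bar R_u^{-1}f,\bar R_v^{-1}g\big)=e^{\mathrm i(h-h')}\mathcal E(f,g)+O^*(B^{-1}\Theta_f\Theta_g).\tag{7}$$

*Proof.* Condition on $\mathcal I_w$. By a union bound we may fix $u,v,i,B,\delta$ and the two integer offsets. We may also replace $L_u,L_v$ in the definition of $\gamma_v$ by deterministic values allowed by Lemma 1. Both branches then satisfy the mesh hypothesis of Lemma 3 with $\gamma_w=\beta_{wu}/\delta$.

It suffices to take $f,g$ from an orthonormal basis of $\mathcal F$ that diagonalizes $\mathcal E$. Sesquilinearity then gives the general case at the cost of a factor $q$.

Let $(G_w,G_u)$ and $(\tilde G_w,G_v)$ be the functions of Lemma 3 for $(\bar R_u^{-1}f,h)$ and $(\bar R_v^{-1}g,h')$. The function $R_{wu}\bar R_u^{-1}f$ differs from $f$ by a constant of size $O^*(1)$. So (6) and Lemma 2 give

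$$\|G_w-e^{\mathrm ih}X_f\|\lesssim B^{-1}\Theta_f,\qquad\|\tilde G_w-e^{\mathrm ih'}X_g\|\lesssim B^{-1}\Theta_g .$$

It remains to bound

$$\langle G_u,G_v\rangle-\langle G_w,\tilde G_w\rangle=\langle G_u-G_w,G_v\rangle+\langle G_w,G_v-\tilde G_w\rangle .$$

The two branches are conditionally independent, so Lemma 3 applies to the first term with $Y=G_v$. As $\|G_v\|\lesssim B\Theta_g$, this term is $O^*(B^{-1}\Theta_f\Theta_g)$. Lemma 3 with $Y=G_w$ bounds the second term by $O^*(B^{-2}\Theta_f\Theta_g)$. ∎

The only property of the ancestor that we need is a lower bound on $\mathcal E$.

**Lemma 4.** *Assume (N1). W.h.p., in all the above cases with $w\ne o$, we have $\mathcal E(f,f)\gtrsim E_0|f|^2$ for all $f\in\mathcal F$.*

*Proof.* Condition on the times, places and lengths of the indels above $w$. The letters $y_j$ of $\mathcal I_w$ are then independent. Each was either inserted or passed through a root edge, so by (N1) it takes every value with probability at least $\varepsilon e^{-KH}$. Hence $\operatorname{Var}f(y_j)\gtrsim1$ for every unit vector $f\in\mathcal F$.

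Write $X_f=\sum_jf(y_j)\psi_j$, where the $\psi_j$ are translates of $\psi$. There are $\gtrsim B^7\delta$ letters with coordinate within $B^7$ of $B^8$, and each has $\|\psi_j\|^2\gtrsim B$. Thus

$$\mathbb E\|X_f\|^2\ge\sum_j\operatorname{Var}f(y_j)\,\|\psi_j\|^2\gtrsim E_0 .$$

The Gram matrix of the $\psi_j$ has absolute row sums $O^*(B^2\delta)$. So $\|X_f\|$ is a convex function of $(f(y_j))_j$ with Lipschitz constant $O^*(B^{-3}\sqrt{E_0})$.

Talagrand's inequality [18, Theorem 2.1.13] states that a convex 1-Lipschitz function of independent complex variables of modulus at most 1 differs from its mean by more than $r$ with probability at most $Ce^{-cr^2}$. Therefore w.h.p.

$$\|X_f\|=(\mathbb E\|X_f\|^2)^{1/2}+O^*(B^{-3}\sqrt{E_0})\gtrsim\sqrt{E_0}.$$

A union bound over an $M^{-2}$-net of the unit sphere of $\mathcal F$ completes the proof. ∎

*Proof of Theorem 2.* Let $p\le2L_u/3$. By Lemma 1, some gap $i$ has $|\phi_{wu}(i)-p|\le B$, and every such gap satisfies $i\le3L_w/4$. Fix one, and put $p^*=\phi_{wv}(i)$. In every round, $|h|\le B^{-20}$.

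We show that every round starts with

$$\gamma_v|p'-p^*|\le\frac1{2q}.\tag{8}$$

This holds in the first round, because $|p'-p^*|\lesssim\sqrt M$ by Lemma 1. Given (8), all candidates $p''$ have $|h'|\le3/(2q)$, and all integers with $|h'|\le1/(2q)$ are candidates.

Suppose that

$$\mathcal E(f,f)\ge B^{-1/2}E_0|f|^2\qquad(f\in\mathcal F).\tag{9}$$

In an $\mathcal E$-orthonormal basis, the matrix of (7) is then $e^{\mathrm i(h-h')}I+O^*(B^{-1/2})$. This change of basis and the maps $\bar R_u,\bar R_v$ multiply the determinant by a positive number. Hence

$$\arg\det\mathcal C_{uv}(p,p'')=-(q-1)h'+O^*(B^{-1/2}).$$

Since $(q-1)|h'|<3/2$, the imaginary part is positive for $h'\le-1/(8q)$ and negative for $h'\ge1/(8q)$. Step 2 therefore selects

$$\text{the least integer }p''\ge p^*-\frac1{8q\gamma_v}\text{ with }\operatorname{Im}\det\mathcal C_{uv}(p,p'')\le0,\tag{10}$$

and this integer has $|h'|\le1/(4q)$. Halving $\delta$ doubles $\gamma_v$, so (8) persists. In the last round $\delta<2B^{21}$, which gives an error of at most $B^{22}$.

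If $w\ne o$, then (9) follows from Lemma 4. When $q=2$ we also have $|\mathcal C_{uv}|\gtrsim E_0$, so there is no abort. If $w=o$, $q=2$ and the round does not abort, then (7) gives

$$B^{-1/4}E_0\lesssim\mathcal E(f,f)+B^{-1}E_0\qquad(|f|=1),$$

and (9) follows again.

Finally, Definition 2 is invariant under reversal. None of our estimates depends on the side to which a gap moves when it receives an insertion. So the same argument covers $p>2L_u/3$. ∎

### 4.3 Recovering the phylogeny

*Proof of Theorem 3.* By a union bound we may treat $N$ as deterministic, with $M^{1/4}\lesssim N\lesssim M^{1/4}$. Put $i_k=\lfloor kM/N\rfloor$, and define $D_s\in\mathbb R^N$ by

$$D_{s,k}=\big(\phi_{os}(i_k)-\phi_{os}(i_{k-1})\big)/\beta_s .$$

By Lemma 1, $D_{s,k}=M/N+O^*(M^{3/8})$. We stop the process if the conclusion of that lemma fails.

Each coordinate has drift $O^*(1)$. An indel of length $k$ that avoids the cuts and the ends changes one coordinate by $\pm k/\beta_s$. So the rate-weighted sum of squared jumps of $D_s$ is $\sigma^2L_s/\beta_s^2+O^*(N)$.

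Let $a$ be a fixed vector with entries $M/N+O^*(M^{3/8})$. Then $\|D_s-a\|^2$ has drift $\sigma^2M/\beta_s+O^*(M^{5/8})$. Its jumps have size $O^*(M^{3/8})$ and total rate $O^*(M)$. Apply (5) from $w=u\wedge v$ to $u$ with $a=D_w$. Then condition on that branch and apply (5) from $w$ to $v$ with $a=D_u$. This gives

$$\|D_u-D_v\|^2=M^2d(u,v)+O^*(M^{7/8}).\tag{11}$$

Choose root gaps $i_k'$ with $|\phi_{ou}(i_k')-p_k|\lesssim1$. Lemma 1 gives $|i'_k-i_k|\lesssim\sqrt M$. It also shows that $\phi_{ou}/\beta_u-\phi_{ov}/\beta_v$ changes by $O^*(M^{1/4})$ between $i_k$ and $i_k'$. By Theorem 2, $\hat\phi_{uv}(p_k)=\phi_{ov}(i_k')+O(M^{1/4})$.

Since $L_s/\bar L_s=1+O^*(M^{-1/2})$, the $k$th bracket in $\hat d$ equals

$$M^{-1}\big(D_{u,k}-D_{v,k}+O^*(M^{1/4})\big).$$

Squaring, summing and using (11) gives $\hat d=d+O^*(M^{-9/8})$.

By (N2), every edge has $d$-length $\gtrsim1/M$. Neighbor joining returns the correct topology when all distance errors are below half the shortest edge length [2]. This condition holds because $M\ge\Lambda^{102A}$. ∎

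### 4.4 Estimating the indel rates

From now on the model is that of Definition 1. *Family $i$* consists of root letter $i$ and all its inserted descendants. The families are independent and occupy consecutive intervals. Let $L_i^s$ be the size of family $i$ at $s$, and let $S_i^s$ be the sum of $y-\pi_1$ over its letters $y$. The sizes have geometric tails, and

$$\mathbb EL^s_i=\beta_s,\qquad \mathbb ES^s_i=\rho_s(x_i-\pi_1),\qquad\text{where }\rho_s=e^{-(\mu+\nu)t_s}.$$

A *contrast* $\zeta_i$ is a linear combination of the leaf values of $L_i^s$ and $S_i^s$ that has mean zero for both values of $x_i$. Its coefficients are bounded, deterministic and independent of $i$.

Fix a leaf $u$ and an integer $1\le\ell\le M^{1/2}$. Let $\iota(p)$ be the family containing letter $p$ of $\mathcal I_u$, and put

$$\Delta(p)=\sum_{\iota(p)<i\le\iota(p+\ell)}\zeta_i .$$

Call $\operatorname{err}(p)$ a *local error* if it is $O^*(1)$ and is determined by $\iota(p)$, the rank of $p$ in its family, and the families within a deterministic distance $R_0\lesssim1$ of $\iota(p)$.

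**Lemma 5.** *(a) W.h.p.*

$$\sum_{p=1}^{L_u-\ell}\Delta(p)^2=\ell\sum_{i=1}^M\mathbb E\zeta_i^2+O^*(\ell^{3/2}M^{1/2}).$$

*(b) Suppose the contrast involves only family sizes, and put $\Psi=\mathbb E\zeta_1^3-3\,\mathbb E\zeta_1^2\,\mathbb E[\zeta_1L_1^u]/\beta_u$. For any local error, w.h.p.*

$$\sum_{1\le p\le L_u/2}\big(\Delta(p)+\operatorname{err}(p+\ell)-\operatorname{err}(p)\big)^3=\tfrac12\ell M\Psi+O^*(M\ell^{1/2}+\ell^2M^{1/2}).$$

*Proof.* Add independent families with root letter 0 at all indices outside $\{1,\dots,M\}$. Write $\phi(j)$ for the gap of $\mathcal I_u$ following family $j$, with $\phi(0)=0$. W.h.p. any $m$ consecutive families with indices in $[-2M,2M]$ have total size $\beta_am+O^*(\sqrt m)$ at each leaf $a$, and contrast sum $O^*(\sqrt m)$. In particular $\Delta(p)\lesssim\sqrt\ell$.

We use the following concentration principle. Suppose each of at most $M$ variables $Y_i$ has polynomially bounded second moment. Suppose also that it agrees w.h.p. with a function, bounded by $y\ge1$, of the families within distance $O^*(\ell)$ of $i$. Splitting into residue classes and applying Hoeffding's inequality gives, w.h.p.,

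$$\sum Y_i=\sum\mathbb EY_i+O^*(y\sqrt{M\ell}).\tag{12}$$

Group the terms of our sums according to $\iota(p)$. Within the stated errors, the ranges may be replaced by $1\le\iota(p)\le M$ in (a) and by $1\le\iota(p)\le M/2$ in (b). By (12), the sums of $\Delta(p)^2$ and $\Delta(p)^3$ may then be replaced by their expectations.

(a) The term $\zeta_j$ occurs in $\Delta(p)$ exactly when $p\le\phi(j-1)<p+\ell$. This event depends only on earlier families, so the cross terms in $\mathbb E\sum_p\Delta(p)^2$ vanish. Each $j$ occurs for exactly $\ell$ values of $p$, apart from $O^*(\ell)$ indices near the ends of the range. The expectation is therefore $\ell\sum_j\mathbb E\zeta_j^2+O^*(\ell^2)$.

(b) First omit the errors. Adding $\zeta_j$ to a partial sum $S$ changes the conditional expectation of its cube by $\mathbb E\zeta_1^3+3S\,\mathbb E\zeta_1^2$. Among the $\ell$ windows containing $\zeta_j$, the number that also contain $\zeta_k$, for $k<j$, is $(\ell-L_k^u-\dots-L_{j-1}^u)_+$. So an index $j$ away from the ends contributes, up to a negligible term,

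$$\ell\,\mathbb E\zeta_1^3+3\,\mathbb E\zeta_1^2\;\mathbb E\big[\zeta_1U(\ell-L_1^u)\big],\qquad U(y)=\sum_{m\ge0}\mathbb E\big(y-\phi(m)\big)_+ .$$

The derivative $U'(y)=\sum_m\mathbb P(\phi(m)<y)$ is a renewal function whose steps have finite variance. It therefore equals $y_+/\beta_u+O(1)$ [14]. Since $\mathbb E\zeta_1=0$,

$$\mathbb E\big[\zeta_1U(\ell-L_1^u)\big]=\mathbb E\big[\zeta_1\big(U(\ell-L_1^u)-U(\ell)\big)\big]=-\ell\,\mathbb E[\zeta_1L_1^u]/\beta_u+O(1).$$

Each such $j$ thus contributes $\ell\Psi+O(1)$. Indices near the ends contribute $O^*(\ell^{5/2})$ in total.

Now include the errors. Terms that are quadratic or cubic in the errors sum to $O^*(M\sqrt\ell)$. After reindexing, the linear terms sum to

$$3\sum_p\operatorname{err}(p)\big(\Delta(p-\ell)^2-\Delta(p)^2\big)+O^*(\ell^2).\tag{13}$$

A bound on the size of the errors is not enough here, and we use their locality. Let $\Delta_i^+$ be the sum $\zeta_{i+R_0+1}+\zeta_{i+R_0+2}+\cdots$, stopped when these families contain at least $\ell$ letters of $\mathcal I_u$. Define $\Delta_i^-$ in the same way, going left from $i-R_0-1$.

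These two variables have the same law, because family sizes do not depend on $\vec x$. They are independent of the families within distance $R_0$ of $i$. Hence

$$Y_i=\big((\Delta_i^-)^2-(\Delta_i^+)^2\big)\sum_{p:\,\iota(p)=i}\operatorname{err}(p)$$

has mean zero. For $\iota(p)=i$ we have w.h.p. $\Delta(p)=\Delta_i^++O^*(1)$ and $\Delta(p-\ell)=\Delta_i^-+O^*(1)$. So (13) equals $3\sum_iY_i+O^*(M\sqrt\ell)$. By (12), $\sum_iY_i=O^*(\ell^{3/2}M^{1/2})$. ∎

*Proof of Theorem 4.* By a union bound, we may treat the leaf lengths as deterministic wherever they are used to set $\ell$, $B$, $\delta$ or a mesh.

Let $\xi_s=L_1^s/\beta_s-1$. This is a martingale along each branch, with jumps $+1/\beta_s$ and $-1/\beta_s$ at rates $\lambda L_1^s$ and $\mu L_1^s$. For $V_s=\mathbb E\xi_s^2$, the generator gives

$$\partial_sV_s=\frac{\lambda+\mu}{\beta_s},\qquad \partial_s\mathbb E\xi_s^3=3V_s\,\partial_sV_s+\frac{\lambda-\mu}{\beta_s^2}.$$

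Hence $V_s=Md(o,s)$ and $\mathbb E\xi_s^3=\frac32V_s^2+\frac12(1-\beta_s^{-2})$. Also $\mathbb E\xi_u\xi_v=V_{u\wedge v}$, so $\mathbb E(\xi_u-\xi_v)^2=Md(u,v)$.

*The second moment.* Take $\zeta_i=L_i^u/\beta_u-L_i^v/\beta_v$. By Theorem 2, $M$ times the bracket in $\tilde d$ equals $\Delta(p)+O^*(1)$. Lemma 5(a) now gives $\tilde d=d+O^*(M^{-7/6})$.

*The third moment.* Take $(c_1,c_2,c_3)=(-2,1,1)$ and $\zeta_i=\sum_jc_jL_i^{u_j}/\beta_{u_j}$. Put

$$\operatorname{err}(p)=\sum_jc_j\big(\hat\phi_{u_1u_j}(p)-\phi_{ou_j}(\iota(p))\big)/\beta_{u_j}.$$

In the last round of Align, the output is described by (10) with $p^*=\phi_{ou_j}(\iota(p))$. This description does not involve the earlier rounds, and it reads only letters within distance $O^*(1)$ of $p$ and $p^*$. Evaluate it from the families within distance $R_0$ of $\iota(p)$, and set the result to zero if those families do not determine it or if it exceeds the bound given by Theorem 2. For a suitable $R_0\lesssim1$, this defines a local error that w.h.p. equals $\operatorname{err}$ whenever the triple is aligned.

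Replacing $L_{u_j}$ by $\bar L_{u_j}$ in the denominators changes $M$ times the bracket in $\hat\Psi$ by $O^*(\ell/\sqrt M)$. Lemma 5(b) therefore gives

$$M^2\hat\Psi=\Psi+O^*(\ell^{-1/2}+\ell M^{-1/2})=\Psi+O^*(M^{-1/6}).\tag{14}$$

It remains to compute $\Psi$. For $s$ below $s'$, the branching property gives

$$\mathbb E[\xi_s^2\mid\xi_{s'}]=\xi_{s'}^2+(1+\xi_{s'})(V_s-V_{s'}).$$

Write $V_{jk}=V_{u_j\wedge u_k}$ and $\alpha_{jkl}=\alpha_{u_j\wedge u_k\wedge u_l}$, with repeated indices allowed. Conditioning at the branch points yields

$$\mathbb E\,\xi_{u_j}\xi_{u_k}\xi_{u_l}=\tfrac12\big(1-M^2\alpha_{jkl}^2\big)+\tfrac12\big(V_{jk}V_{jl}+V_{jk}V_{kl}+V_{jl}V_{kl}\big).$$

Let $g_j=\sum_kc_kV_{jk}$. Then $\mathbb E\zeta_1^2=\sum_jc_jg_j$ and $\mathbb E[\zeta_1L_1^{u_1}]/\beta_{u_1}=g_1$. Since $\sum_j c_j=0$,

$$\Psi=-\tfrac12M^2\sum_{j,k,l}c_jc_kc_l\,\alpha_{jkl}^2+\tfrac32\sum_jc_j(g_j-g_1)^2 .$$

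Expand $\alpha_{jkl}^2$ as a telescoping sum over edges. Each edge receives the cube of the sum of the $c_j$ below it, so the triple sum equals $\sum_jc_j^3(\alpha_{u_j}^2-\alpha_w^2)$. The identity $2V_{jk}=V_{jj}+V_{kk}-Md(u_j,u_k)$ gives $g_j-g_1=M(c_jd_j-c_1d_1)$. Substituting these into (14) proves (1).

*The identities.* Since $\partial_s\alpha_s=-(\lambda-\mu)\alpha_s$, we have $d(w,a)=\theta(\alpha_w-\alpha_a)$ whenever $a$ is below $w$. Two of the three leaves lie below $w$, which proves the first identity in (2). Adding the formulas for the two paths below $u\wedge v$ proves the second. The third follows from $M\alpha_s=e^{-(\lambda-\mu)t_s}$ and $\theta-1=2\mu/(\lambda-\mu)$. ∎

### 4.5 Estimating $\pi$ and $\nu$, given the indel rates

*Proof of Theorem 5.* Put $r=\rho_u/\rho_v$. Apply Proposition 1 to the pairs $(z,u)$ and $(z,v)$, with $i=0$ and $h=h'=0$. They have the same common ancestor and the same form $\mathcal E$, which is bounded below by Lemma 4. The maps $\bar R_u$ and $\bar R_v$ are scalars with ratio $r$. Hence $\hat r=r+O^*(1/\ell)$.

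Let $\bar S_s=\sum_i\mathbb ES_i^s=\rho_s\bar S_o$ and $b=\bar S_u/\bar L_u$. By independence of the families, w.h.p. every vertex $s$ satisfies

$$\bar y_s=\pi_1+\bar S_s/\bar L_s+O^*(M^{-1/2}),\qquad \Sigma_s=\mathbb E\Sigma_s+O^*(\sqrt M).\tag{15}$$

Consider the contrasts

$$\omega_i=L_i^u-\frac{\beta_u}{\beta_v}L_i^v,\qquad \eta_i=S_i^u-rS_i^v .$$

Note that $r\bar S_v/\bar L_v=b\beta_u/\beta_v$. So, by Theorem 2, $W(p)$ and $Z(p)$ are within $O^*(1)$ of the window sums $\Delta(p)$ for the contrasts $\omega$ and $\eta-b\omega$. By Lemma 5(a) and polarization, $[W,W]$, $[W,Z]$ and $[Z,Z]$ equal the corresponding sums of second moments, up to $O^*(M\ell^{-1/2})$.

The martingales $L_i^s/\beta_s$ and $S_i^s/\rho_s$ have predictable covariation rate $\mu S_i^s/(\beta_s\rho_s)$. Only deletions contribute to it, since inserted letters are centered and substitutions preserve length. Summed over $i$, its mean is $\mu\bar S_o/\beta_s$. The corresponding mean for the quadratic variation of $L_i^s/\beta_s$ is $(\lambda+\mu)M/\beta_s$. Integrating over the path from $u$ to $v$ gives

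$$\sum_i\mathbb E\,\omega_i\eta_i=\frac{\mu b}{\lambda+\mu}\sum_i\mathbb E\omega_i^2 .$$

The last sum is a positive constant times $M$. Therefore $\hat b=b+O^*(\ell^{-1/2})$, and (3) follows from (15). We also obtain

$$[Z+\hat bW,Z+\hat bW]=\sum_i\mathbb E\eta_i^2+O^*(M\ell^{-1/2}).$$

Given the indel history, the letters of a family at $s$ are independent, and all but at most one have law $\pi$. Also $(y-\pi_1)^2=\pi_0\pi_1+(\pi_0-\pi_1)(y-\pi_1)$ for $y\in\{0,1\}$. Hence

$$\sum_i\mathbb E(S_i^s)^2=\mathbb E\Sigma_s=\pi_0\pi_1\bar L_s+(\pi_0-\pi_1)\bar S_s .$$

Conditioning at $w$ gives $r\,\mathbb ES_i^uS_i^v=\varrho^2\,\mathbb E(S_i^w)^2$, so

$$\sum_i\mathbb E\eta_i^2=\mathbb E\Sigma_u+r^2\,\mathbb E\Sigma_v-2\varrho^2\,\mathbb E\Sigma_w .$$

Since $\varrho\bar S_w=\bar S_u=b\bar L_u$, this proves (4). Both sides of (4) equal $\varrho^2\mathbb E\Sigma_w+o(M)$, and $\mathbb E\Sigma_w\ge\min(\pi_0,\pi_1)^2\bar L_w$. ∎

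## 5 The algorithm

We now assemble the procedure of Theorem 1. The numbers $M\alpha_s$ and $Md(s,s')$, for distinct points $s,s'$, are positive constants that do not depend on $M$ or $\vec x$. So the formulas below are locally Lipschitz in their normalized inputs, uniformly in $\vec x$.

**Step 1.** Run Align on all ordered pairs of leaves. By Theorem 2, every pair with $u\wedge v\ne o$ is aligned, and every alignment returned is accurate. The hypothesis on $T$ guarantees a pairwise aligned triple.

**Step 2.** Estimate $\alpha_u$ by $1/L_u$ at each leaf, and $d$ by $\tilde d$. For one aligned triple, compute $d_1=\frac12\big(d(u_1,u_2)+d(u_1,u_3)-d(u_2,u_3)\big)$, and likewise $d_2$ and $d_3$. Equation (1) gives $\alpha_w$, and the first identity in (2) gives $\theta$. This determines $\lambda/\mu=(\theta+1)/(\theta-1)$. All relative errors are $O^*(M^{-1/6})$.

**Step 3.** For each aligned pair, (2) gives $\alpha_{u\wedge v}$. It also gives the scaled depths of these ancestors and of the leaves, up to one common additive constant. Assign depth $-\infty$ to pairs that are not aligned.

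Among any three leaves, exactly one pair has the deepest common ancestor. That ancestor is not the root, so the pair is aligned, and for large $M$ it has the largest estimated depth. These rooted triples determine the clades. Differences of depths give the edge lengths, and $L_w=\alpha_w^{-1}(1+O^*(M^{-1/2}))$. This proves parts 1 and 2 of Theorem 1.

**Step 4.** Choose three leaves in a minimal clade of size at least three. By the hypothesis on $T$, their common ancestor is not the root, so they can be labeled as in Section 3.4. Equation (3) gives $\pi_1$.

After division by $L_u$, equation (4) is a quadratic in $\varrho$ with bounded coefficients. Its leading and constant coefficients have opposite signs and are bounded away from zero. Its unique positive root is therefore Lipschitz in the coefficients. This root gives $(\mu+\nu)t_{wu}$, and hence $\nu/\mu$.

Finally, $\bar S_s=b\bar L_u\,e^{(\mu+\nu)(t_u-t_s)}$ together with (15) gives the composition at each vertex $s\ne o$. All errors in this step are $O^*(M^{-1/202})$, which proves part 3.

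The exponents have not been optimized. The guarantees apply only to very large $M$, and we make no claim about performance at realistic sequence lengths.

## 6 Appendix

### 6.1 The martingale bound

For a real martingale started at 0 with jumps at most $J$, Freedman's inequality in continuous time [21, Lemma 2.1] states that

$$\mathbb P\big(\mathcal M_s\ge r\text{ and }\langle\mathcal M\rangle_s\le V\text{ for some }s\big)\le\exp\Big(-\frac{r^2}{2(V+Jr)}\Big).$$

In a Hilbert space, take $r\ge J$ and stop when $\|\mathcal M\|\ge r$. The real martingale $\|\mathcal M\|^2-\langle\mathcal M\rangle$ then has jumps at most $3rJ$ and predictable quadratic variation at most $9r^2V$. So w.h.p.

$$\sup\|\mathcal M\|^2\le V+C\Lambda r(\sqrt V+J).$$

This is less than $r^2$ when $r=C'\Lambda(\sqrt V+J)$ with $C'$ large, which proves (5).

### 6.2 Proof of Lemma 1

Let $D_s$ be the number of letters between two tracked gaps, or between a tracked gap and an end. The indel lengths have exponential tails, so the ends alter the total rates of letter gain and loss by $O(1)$. Thus $D_s$ has drift $(\bar\lambda-\bar\mu)D_s+O(1)$. Its jumps are at most $\Lambda^2$ and occur at rate $O(D_s+1)$.

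Stop when $D_s>\Lambda^{C'}(D_w+1)$. By (5), w.h.p.

$$|D_s/\beta_{ws}-D_w|\le\Lambda^{C+C'/2}\sqrt{D_w+1},$$

where $C$ does not depend on $C'$. For $C'$ large, the process is therefore not stopped. A union bound over gaps and paths finishes the proof. ∎

### 6.3 Proof of Lemma 2

The function $\Gamma(\tau)=e^{-\mathrm i\tau}\chi(\tau)G(\tau)$ is a sum of at most $M^2$ translates of $\exp(-(B^{-2}+B^{-14})\tau^2)$, with coefficients of modulus at most $M$. Its Fourier transform at $\omega$ is therefore bounded by $2M^3Be^{-\omega^2B^2/8}$. Split Plancherel's integral at $|\omega|=\Lambda/B$. In the unweighted $L^2$ norm, this gives

$$\|\Gamma(\cdot+h)-\Gamma\|_2\le|h|\,\|\Gamma'\|_2\le|h|\big(\Lambda B^{-1}\|G\|+1\big).$$

Next,

$$\chi(\tau)\,|G(\tau+h)-e^{\mathrm ih}G(\tau)|\le|\Gamma(\tau+h)-\Gamma(\tau)|+|\chi(\tau)-\chi(\tau+h)|\,|G(\tau+h)| .$$

For $|\tau-B^8|\le\Lambda B^7$, the last term is at most $C|h|\Lambda B^{-7}|\Gamma(\tau+h)|$. On the rest of the line its $L^2$ norm is $|h|$ times a negligible quantity. ∎
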